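# BIAS PROFILES OF PARTICLE APPROXIMATIONS OF FEYNMAN–KAC LYAPUNOV EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to uniform approximation, how the long time limit of the particle estimate of a Feynman–Kac Lyapunov exponent can depend on the number $N$ of particles and on the selection rule. The models are finite irreducible chains with a potential in a fixed interval $[a,b]$. The limits lie between $a$ and the exponent, and they converge to the exponent. For the genetic algorithm with multinomial selection nothing else holds: every such sequence is a uniform limit of sequences produced by birth and death chains. For the continuous time schemes of Del Moral and Miclo, with strictly positive selection rates and arbitrary chains, the same is true jointly in $N$ and in the parameter interpolating between killing and branching. For reversible chains in continuous time there is exactly one further constraint, which we compute. It ties together the exponent, the one particle estimate and the estimate given by two Fleming–Viot particles.

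**Mathematics Subject Classification.** 65C35, 65C05, 60J27, 82C22.

**Keywords and phrases:** Feynman–Kac formula, Schrödinger operator, Lyapunov exponent, genetic algorithms, Moran and Fleming–Viot particle systems, population size bias.

**Contents**

Introduction
0.1. Description of the models
0.2. Statement of the results
1\. Spectral constraints
2\. Weakly coupled models
3\. Linear response of the particle systems
4\. Prescribed profiles
References

## Introduction

This article asks whether a particle estimate of a Lyapunov exponent improves when particles are added, or when one selection rule is exchanged for another.

Del Moral and Miclo [9] estimate the Lyapunov exponent of a Feynman–Kac semigroup by a time average along a system of $N$ particles. In discrete time they use genetic algorithms. In continuous time they introduce a family of schemes indexed by $\rho\in[0,1]$. It joins a Moran model ($\rho=1$) to a soft obstacle version of the Fleming–Viot system of [6] ($\rho=0$), and they compare these two ends through their limiting variances.

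That work and its successors describe a fixed model as $N\to\infty$. Under mixing assumptions the bias is of order $1/N$ [8, 15]. See [11] for concentration bounds and [7] for non-compact state spaces. These results do not order the estimates obtained with two given values of $N$ or $\rho$.

There are reasons to expect such an order. Without resampling, the expected logarithm of the estimator increases with $N$ [5], as a consequence of the convex order of sample means (see also [1]). The speed of a branching random walk with selection increases with the population size [2]. In diffusion Monte Carlo the bias is commonly removed by extrapolating a regular curve in $N$, although the shape of this curve is debated [3, 4].

We show that the curve can have essentially any shape. For instance, there are birth and death chains for which every population size gives nearly the right answer, except $N=1000$, which gives nearly the worst possible one. Among reversible models in continuous time, exactly one comparison between two particle systems survives: two Fleming–Viot particles never do worse than one.

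The closest earlier results concern the case $\rho=0$. Kwaśnicki [12] found the invariant measure of two Fleming–Viot particles driven by a symmetric process, and our Section 1.2 starts from it. Lin and Lu [13, 14] showed that, for each fixed $N\ge3$, selection can create a current in a reversible medium, and that this cannot happen for $N=2$. Our constructions use currents of this kind. The new point is that the currents felt by different particle systems in the same medium can be tuned independently. We prove this by locating, in a linear response coefficient, a pole whose position identifies the particle system. To our knowledge the resulting description of all the possible bias curves has not appeared before.

### 0.1. Description of the models

Fix real numbers $a<b$. In continuous time we also fix a constant $c$ and assume
$$0<a<b<c .$$
A *model* $\mathcal M$ consists of a finite set $E$, a potential $V:E\to[a,b]$, and

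- in discrete time, an irreducible Markov matrix $P$ with positive diagonal;
- in continuous time, an irreducible Markov generator $L$.

The invariant probability is denoted by $\mu$. The logarithmic Lyapunov exponent $\lambda(\mathcal M)$ is the logarithm of the Perron eigenvalue of $e^VP$, respectively the Perron eigenvalue of $L+V$. A *birth and death model* is one whose transitions join neighbouring sites of a path. Such a model is reversible. For $\xi\in E^N$ we write $m(\xi)=N^{-1}\sum_i\delta_{\xi^i}$.

In discrete time, given $\xi_n$, we draw $N$ independent parents among the particles, with probabilities proportional to $e^V$. Each of them makes one step of $P$, and the result is $\xi_{n+1}$. The estimate of $\lambda(\mathcal M)$ is $n^{-1}\sum_{p<n}\ln m(\xi_p)(e^V)$.

In continuous time the particles move independently with generator $L$. In addition, particle $i$ jumps onto particle $k$ at rate $W_\rho(\xi^i,\xi^k)/N$, where
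$$W_\rho(x,y)=\rho V(y)+(1-\rho)(c-V(x))\in(0,c).$$
The estimate is $t^{-1}\int_0^tm(\xi_s)(V)\,ds$.

A particle system is specified by an *index* $j$. In discrete time $j=N\ge1$. In continuous time $j=(N,\rho)$ with $N\ge2$, or $j=1$ for a single particle. Each system is a finite irreducible chain, with an exchangeable invariant law $\pi_j$. The estimate therefore converges almost surely and in mean to
$$\Lambda_{\mathcal M}(j)=\pi_j\big[\ln m(\cdot)(e^V)\big],\qquad\text{respectively}\qquad\Lambda_{\mathcal M}(j)=\pi_j\big[m(\cdot)(V)\big].$$
In particular $\Lambda_{\mathcal M}(1)=\mu(V)$.

Let $\mathcal J$ be the one point compactification of the set of indices, and let $\mathcal J_n$ be the compact set of indices with $N\le n$. We put $\Lambda_{\mathcal M}(\infty)=\lambda(\mathcal M)$ and call the function $\Lambda_{\mathcal M}$ on $\mathcal J$ the *profile* of the model.

### 0.2. Statement of the results

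Every profile belongs to the set
$$\mathcal C=\{\ell\in C(\mathcal J):\ a\le\ell(j)\le\ell(\infty)\le b\ \text{ for all }j\}.$$
This expresses the convergence of the particle method and the known sign of its bias (Lemma 1.1). All closures below are taken for the supremum norm on $\mathcal J$, so approximations hold for all $N$ and $\rho$ at once.

**Theorem 0.1** (discrete time). *The closure of the set of profiles is $\mathcal C$. The profiles of birth and death models are already dense in $\mathcal C$.*

**Theorem 0.2** (continuous time). *The closure of the set of profiles is $\mathcal C$.*

In continuous time reversibility makes a difference. Let $\mathcal T\subset\mathbb R^3$ be the closure of
$$\big\{(\Lambda_{\mathcal M}(1),\Lambda_{\mathcal M}(2,0),z):\ \mathcal M\text{ has two states},\ \lambda(\mathcal M)\le z\le b\big\}.$$
Proposition 1.4 describes $\mathcal T$ by explicit inequalities.

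**Theorem 0.3** (continuous time, reversible models). *The closure of the set of profiles of reversible models is*
$$\{\ell\in\mathcal C:\ (\ell(1),\ell(2,0),\ell(\infty))\in\mathcal T\}.$$
*The profiles of birth and death models are already dense in this set.*

**Corollary 0.4.**

(i) *Let $\delta>0$ and let $S$ be a finite set of positive integers, with $S\subset\{3,4,\dots\}$ in continuous time. There is a birth and death model whose profile is at most $a+\delta$ for $N\in S$ and at least $b-\delta$ for every other $N\le\infty$. In continuous time this holds for all $\rho$.*

(ii) *In continuous time, let $j\ne j'$ be finite indices. The inequality $\Lambda_{\mathcal M}(j)\le\Lambda_{\mathcal M}(j')$ holds for all reversible models if and only if $j=1$ and $j'=(2,0)$.*

**Remark 0.5.** The particle estimates of the normalizing constant have the same mean for all $N$ [9]. By (i), over a long horizon $n$, adding one particle can lower the mean of their logarithm by almost $n(b-a)$. Hence they are not decreasing in $N$ for the convex order.

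The theorems are approximation statements, and they concern the limit of large time at fixed $N$. We obtain no bound on the size or the mixing time of the models that we construct.

## 1. Spectral constraints

This section proves that the conditions in the three theorems are necessary. Section 1.1 treats all models, and Section 1.2 treats reversible models in continuous time.

### 1.1. Comparison with the Lyapunov exponent

The next estimate is classical in spirit. We need the precise dependence of its constant on $g$.

**Lemma 1.1.** *Let $g>0$ and $l\in\mathbb R$ satisfy $e^VPg\ge e^lg$, respectively $Lg+Vg\ge lg$. For every system of $N$ particles,*
$$l-C(g)/N\le\Lambda_{\mathcal M}(j)\le\lambda(\mathcal M),$$
*where, in discrete and in continuous time respectively,*
$$C(g)=\frac{\operatorname{osc}(g)^2}{2(\min g)^2},\qquad C(g)=\frac{c\operatorname{osc}(g)^2+\max_x\sum_yL(x,y)(g(y)-g(x))^2}{2(\min g)^2}.$$

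*Proof.* For $y,y'\ge\min g$ we have
$$0\le\frac{y'-y}{y}-\ln\frac{y'}{y}\le\frac{(y'-y)^2}{2(\min g)^2}.\tag{1}$$

In discrete time take $y'=m(\xi_{n+1})(g)$. Let $y$ be its conditional mean given $\xi_n$, namely $m(\xi_n)(e^VPg)/m(\xi_n)(e^V)$. The conditional variance is at most $\operatorname{osc}(g)^2/N$. By stationarity and (1),
$$0\le\pi_j\Big[\ln\frac{m(e^VPg)}{m(g)}\Big]-\Lambda_{\mathcal M}(j)\le\frac{C(g)}N .$$

In continuous time, $W_\rho(x,y)-W_\rho(y,x)=V(y)-V(x)$. The generator $\mathcal L$ of the system therefore satisfies
$$\mathcal L\,m(g)=m(Lg+Vg)-m(V)\,m(g).\tag{2}$$
Apply (1) to each jump in the identity $\pi_j[\mathcal L\ln m(g)]=0$. This gives
$$0\le\pi_j\Big[\frac{m(Lg+Vg)}{m(g)}\Big]-\Lambda_{\mathcal M}(j)\le\frac{C(g)}N .$$

In both cases the lower bound of the lemma follows. The upper bound is obtained by taking for $g$ the Perron eigenvector. □

With the Perron eigenvector, the lemma also shows that the profile is continuous at $\infty$. It is continuous in $\rho$ because $\pi_j$ is. Hence $\Lambda_{\mathcal M}\in\mathcal C$.

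### 1.2. Two Fleming–Viot particles

Here time is continuous and $L$ is reversible. We put $K=c-V$, $k_-=c-b$ and $k_+=c-a$. The scalar product is that of $L_2(\mu)$. The Rayleigh–Ritz formula reads
$$c-\lambda(\mathcal M)=\min\{\langle f,(K-L)f\rangle:\ \mu(f^2)=1\}.$$
Two Fleming–Viot particles solve a neighbouring problem.

**Proposition 1.2.** *We have*
$$c-\Lambda_{\mathcal M}(2,0)=\min\{\langle f,(K-2L)f\rangle:\ \mu(f)=1\}.\tag{3}$$
*In particular $\Lambda_{\mathcal M}(1)\le\Lambda_{\mathcal M}(2,0)$, with equality only if $V$ is constant.*

*Proof.* Let $H=K/2-L$ and $G=H^{-1}$, so that $GK=2$. As in [12], the symmetric measure $\mu(x)G(x,y)$ is invariant. Indeed, the generator of the pair is
$$\mathcal Lf(x,y)=-H_xf-H_yf+\tfrac12K(y)f(x,x)+\tfrac12K(x)f(y,y).$$
Each of $H_xf$, $H_yf$ and the last two terms has integral $\sum_x\mu(x)f(x,x)$ against this measure. Consequently
$$c-\Lambda_{\mathcal M}(2,0)=\frac{\mu(GK)}{\mu(G1)}=\frac2{\langle1,H^{-1}1\rangle}.$$
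This is the minimum in (3), and the unique minimizer is proportional to $H^{-1}1$. The choice $f=1$ gives the value $\mu(K)$, and it is the minimizer only if $K$ is constant. □

**Proposition 1.3.** *For every reversible model, $(\Lambda_{\mathcal M}(1),\Lambda_{\mathcal M}(2,0),\lambda(\mathcal M))\in\mathcal T$.*

*Proof.* We may assume that $V$ is not constant. Let $f^*\neq1$ be the minimizer in (3), and compress $K$ and $L$ to the plane spanned by $1$ and $f^*$.

The compression of $-L$ vanishes on $1$ and equals some $\theta>0$ on the orthogonal line. The compression of $K$ has its eigenvalues in $[k_-,k_+]$. The vector $1$ is not one of its eigenvectors, since otherwise $1$ would be the minimizer. In a suitable orthonormal eigenbasis we can thus write $1=(\sqrt{\hat\mu_1},\sqrt{\hat\mu_2})$ with $\hat\mu_1,\hat\mu_2>0$.

This identifies the plane with $L_2(\hat\mu)$ on two points. The function $1$ becomes $1$, the operator $K$ becomes a multiplication operator, and $L$ becomes $\theta(\hat\mu-Id)$. The resulting two-state model has the same value of $\mu(K)$ and the same minimum in (3). By the Rayleigh–Ritz formula its exponent is at most $\lambda(\mathcal M)$. □

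The following description of $\mathcal T$ is not needed in the later proofs.

**Proposition 1.4.** *Write a triple as $(c-x,c-y,c-z)$, and put $d=k_-+k_+-x$ and $\Delta=(x-k_-)(k_+-x)$. The triple belongs to $\mathcal T$ if and only if $k_-\le z\le y\le x\le k_+$ and one of the following holds:*

- *$x=y$;*
- *$0<(x-y)d\le\Delta$, and at least one of these two inequalities is satisfied:*
$$z(k_+-y)\le y(k_+-x),\qquad(x-z)\Big(d+\frac{\Delta}{x-y}-2z\Big)\ge2\Delta .$$

*Proof.* The ordering is necessary by Lemma 1.1 and Proposition 1.2. The case $x=y$ is realized by constant potentials.

Let $x>y$. In an orthonormal basis whose first vector is $1$, a two-state model is a pair
$$K=\begin{pmatrix}x&\kappa\\ \kappa&k\end{pmatrix},\qquad-L=\begin{pmatrix}0&0\\0&\theta\end{pmatrix},\qquad k_-\le K\le k_+,\quad\theta>0.$$
Every such pair with $\kappa\ne0$ occurs, by the previous proof. With $S=k+2\theta$, formula (3) gives $\kappa^2=(x-y)S$. So $\theta$ stays bounded when $x-y$ stays away from $0$, and taking the closure amounts to allowing $\theta=0$. The constraints become
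$$k\le S,\qquad(x-y)S\le(x-k_-)(k-k_-),\qquad(x-y)S\le(k_+-x)(k_+-k).$$
They define a triangle in the variables $(S,k)$, which is nonempty exactly when $(x-y)d\le\Delta$.

The condition $K-L\ge z$ reads $(x-z)(S+k-2z)\ge2(x-y)S$. It is affine in $(S,k)$, so it suffices to test the vertices. At one vertex $k=d$ and $(x-y)S=\Delta$, which gives the second inequality. At the other two $\theta=0$, and the smaller eigenvalue of $K$ is $k_-$ or $y(k_+-x)/(k_+-y)\ge k_-$. This gives the first inequality. □

## 2. Weakly coupled models

We build models by joining smaller ones with slow transitions. Section 2.1 computes how a particle system divides its time among the pieces. Section 2.2 states the key fact that this division can be chosen freely as a function of the index. Both sections cover discrete and continuous time together.

### 2.1. Limiting weights

Let $\mathcal M_0,\dots,\mathcal M_n$ be models on disjoint sets $E_0,\dots,E_n$, called *blocks*, with invariant laws $\mu_i$. A *link* between $E_{i-1}$ and $E_i$ consists of an arrow $x_i\to y_i$ from $E_{i-1}$ to $E_i$ and an arrow $y_i'\to x_i'$ in the other direction. It is *two-way* if $x_i'=x_i$ and $y'_i=y_i$.

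Given $r_1,\dots,r_n>0$ and a small $\varepsilon>0$, we give these arrows the rates
$$\varepsilon r_i/\mu_{i-1}(x_i)\qquad\text{and}\qquad\varepsilon/\mu_i(y_i').$$
In discrete time these are probabilities, which are subtracted from the diagonal. This defines a model $\mathcal M^\varepsilon$. For $\varepsilon=0$ the particle system is still defined, and its recurrent classes are the sets $E_i^N$.

Consider an arrow $x\to y$ leaving the block $E_i$. Let $\Phi(\zeta)$ be the probability that the system with $\varepsilon=0$, started from $\zeta$, ends up in the block of $y$. Put
$$F_j(x,y)=\frac1{\mu_i(x)}\,\mathbb E\big[\mathbf 1_{\{\hat\xi^1=x\}}\,\Phi(y,\xi^2,\dots,\xi^N)\big]>0 .\tag{4}$$
Here $\xi$ is the stationary particle system of $\mathcal M_i$. In discrete time $\hat\xi^1$ is the position of the parent of $\xi^1$, and in continuous time $\hat\xi^1=\xi^1$. The *gain* of the $i$-th link is
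$$U_i(j)=\ln F_j(x_i,y_i)-\ln F_j(y_i',x_i').$$
It depends only on the link and on its two blocks. It is continuous in $\rho$, and $U_i(1)=0$.

The next lemma is a form of the small mutation limit of population genetics; compare [10].

**Lemma 2.1.** *As $\varepsilon\to0$ we have $\lambda(\mathcal M^\varepsilon)\to\max_i\lambda(\mathcal M_i)$. Uniformly on compact sets of finite indices,*
$$\Lambda_{\mathcal M^\varepsilon}\to\sum_i\omega_i\Lambda_{\mathcal M_i},\qquad\text{where}\quad\frac{\omega_i}{\omega_{i-1}}=r_ie^{U_i},\quad\sum_i\omega_i=1 .$$

*Proof.* The first claim is the continuity of the spectrum. For the second, fix $N$ and let $\varepsilon\to0$ along a sequence on which $\rho$ and the invariant law $\pi^\varepsilon$ converge. The limit law is invariant for $\varepsilon=0$. It is therefore a mixture of the invariant laws of the blocks, with some weights $\omega_i$.

Write the generator of the system, or its transition matrix minus the identity, as $\mathcal L_0+\varepsilon\mathcal L_1+O(\varepsilon^2)$. Let $\Phi_i$ be the probability, for $\varepsilon=0$, of ending up in one of the blocks $E_i,\dots,E_n$. Since $\mathcal L_0\Phi_i=0$, we have $\pi^\varepsilon(\mathcal L_1\Phi_i)=O(\varepsilon)$.

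The operator $\mathcal L_1$ sends one particle along one arrow. Starting from a recurrent class, this changes $\Phi_i$ only if the arrow belongs to the $i$-th link. By exchangeability, the limiting identity is
$$N\big(\omega_{i-1}r_iF_j(x_i,y_i)-\omega_iF_j(y_i',x_i')\big)=0 .$$
This determines the weights, and uniformity follows by compactness. □

### 2.2. Bridges

We treat three classes of models in parallel. Each has a set $\mathcal J^*$ of *rigid* indices.

| Class | Models | $\mathcal J^*$ |
|---|---|---|
| (D) | discrete time, birth and death | $\{1\}$ |
| (C) | continuous time, arbitrary | $\{1\}$ |
| (R) | continuous time, birth and death | $\{1,(2,0)\}$ |

In classes (D) and (R) we only use two-way links between endpoints of paths, so that $\mathcal M^\varepsilon$ remains in the class.

Fix a nonempty open interval $I\subset(a,b)$ and a point $v_0\in I$. A *bridge* is a sequence of linked blocks with all potentials in $I$, whose first and last blocks are single sites of potential $v_0$. Its gain is the sum of the gains of its links. Concatenating two bridges adds their gains, and reversing a bridge changes the sign of its gain. The gains of bridges thus form an additive group.

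**Proposition 2.2.** *In each of the three classes, and for every $n\ge2$, every continuous function on $\mathcal J_n$ that vanishes on $\mathcal J^*$ is a uniform limit of gains of bridges.*

**Remark 2.3.** Single sites would not be enough. In continuous time, a link between two single sites $x,y$ has gain $(N-1)\ln\big(W_\rho(x,y)/W_\rho(y,x)\big)$. Along a bridge of single sites these terms give a multiple of $N-1$. For $\rho\in\{0,1\}$ they cancel, in agreement with the reversibility of the small mutation limit [16].

## 3. Linear response of the particle systems

This section proves Proposition 2.2. We use a single family of bridges and compute their gain to first order. Section 3.1 deals with the genetic algorithm and Section 3.2 with the continuous time schemes.

Choose $v$ and $v+u$ in $I$, and a small real number $s$. Let $o$ denote a single site of potential $v+u$. The *dimer* is the block $\{+,-\}$ with potentials $v\pm s$ and a symmetric motion. Our bridge is
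$$v_0\ \leftrightarrow\ o\ \leftrightarrow\ [\,+\quad-\,]\ \leftrightarrow\ o\ \leftrightarrow\ v_0 ,$$
where the two sites $o$ are distinct copies. The gains of the first and last links cancel, so the gain of the bridge is
$$U^s=\ln\frac{F(o,+)}{F(+,o)}-\ln\frac{F(o,-)}{F(-,o)} .$$
It is smooth in $(s,\rho)$, and $U^0=0$ by symmetry. Put $D=\frac12\partial_sU^s|_{s=0}$. For real $t$ we have $kU^{t/k}\to2tD$ uniformly on $\mathcal J_n$ as $k\to\infty$. It follows that

$$\text{the closure of the group of gains contains the closed linear span of the functions } D.\tag{5}$$

All these functions vanish at the index $1$, so we take $N\ge2$ from now on.

To compute $D$, consider a configuration with $k$ particles in the dimer and $N-k$ at $o$. Let $\sigma^i=\pm1$ be the signs of the former and $\bar\sigma$ their mean. Let $\Phi_s$ be the probability of ending up in the dimer. For $s=0$ it depends only on $k$, and we denote it by $\phi_k$. We shall find that
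$$\Phi_s=\phi_k+s\,z_k\bar\sigma+O(s^2),\qquad z_0=z_N=0 .\tag{6}$$
Since the invariant law of the motion in the dimer is uniform, (4) and (6) give, at $s=0$,
$$\partial_s\ln F(o,\pm)=\pm\frac{z_1}{\phi_1},\qquad\partial_s\ln F(\pm,o)=\pm\Big(\partial_s\mathbb E[\hat\sigma^1]-\frac{z_{N-1}}{1-\phi_{N-1}}\,\mathbb E[\hat\sigma^1\sigma^2]\Big).\tag{7}$$
The expectations refer to the stationary system in the dimer alone, and $\hat\sigma^1$ is the sign of $\hat\xi^1$.

### 3.1. Discrete time and genetic algorithms

Let a particle of the dimer change its sign with probability $(1-\beta)/2$, where $0<\beta<1$. Put $\gamma=e^u$.

For $s=0$ the number $k'$ of offspring in the dimer is binomial with parameters $N$ and
$$p_k=\frac{k}{k+\gamma(N-k)} .$$
Let $B$ be the transition matrix of $k\to k'$ restricted to $\{1,\dots,N-1\}$, and put $\psi_k=\operatorname{Cov}(k',\phi_{k'})$.

The derivative in $s$ of the binomial parameter is $\bar\sigma p_k(1-p_k)$. The derivative of $\mathbb E[\phi_{k'}]$ is therefore $\bar\sigma\psi_k$. For $s=0$, given $k'\geq1$, the new mean sign has expectation $\beta\bar\sigma$. Differentiating the harmonic equation of $\Phi_s$ thus gives (6), with
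$$z=(Id-\beta B)^{-1}\psi .$$

Now consider the dimer alone. For $s=0$ let $Q=\mathbb E[\bar\sigma^2]$. Then $\mathbb E[\hat\sigma^1\sigma^2]=\beta Q$, and
$$Q=\tfrac1N+\big(1-\tfrac1N\big)\beta^2Q,\qquad\text{so}\qquad Q=\frac1{N-(N-1)\beta^2}.$$
For small $s$ we have $\mathbb E[\hat\sigma^1]=\mathbb E[\bar\sigma]+s(1-Q)+O(s^2)$ and $\mathbb E[\bar\sigma]=\beta\,\mathbb E[\hat\sigma^1]$. Hence
$$\partial_s\mathbb E[\hat\sigma^1]=\frac{1-Q}{1-\beta}=(N-1)(1+\beta)Q .$$
By (7),
$$D_N=\frac{z_1}{\phi_1}-\frac{R_N(\gamma,\beta)}{N-(N-1)\beta^2},\qquad R_N=(N-1)(1+\beta)-\frac{\beta z_{N-1}}{1-\phi_{N-1}} .\tag{8}$$
These are rational functions of $(\gamma,\beta)$.

*Proof of Proposition 2.2 in class* (D). By (5), it suffices to show that $D_2,\dots,D_n$ are linearly independent. Suppose that a nontrivial combination vanishes for $\gamma$ near $1$ and $0<\beta<1$. It then vanishes identically. Let $N$ be the largest population size occurring in it, and put $\beta_N=\sqrt{N/(N-1)}$.

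For $\gamma=1$ and $N'$ particles, $B$ has the positive eigenvector $k(N'-k)$, with eigenvalue $1-1/N'$. For $N'\le N$ this is less than $1/\beta_N$. So for $\gamma$ near $1$, all the vectors $z$ involved are regular at $\beta=\beta_N$. The only denominator in (8) that vanishes there is $N-(N-1)\beta^2$. Therefore $R_N(\gamma,\beta_N)=0$ for $\gamma$ near $1$, and hence identically in $\gamma$.

As $\gamma\to\infty$, however, $B$, $\psi$ and $\phi_{N-1}$ tend to $0$. Thus $R_N(\gamma,\beta_N)\to(N-1)(1+\beta_N)\ne0$, a contradiction. □

### 3.2. Continuous time and Moran type systems

Let a particle of the dimer change its sign at rate $\theta/2>0$. Put
$$w=\rho v+(1-\rho)(c-v),\qquad\alpha=\frac wN,\qquad p=\frac{w-(1-\rho)u}N,\qquad q=\frac{w+\rho u}N .$$
A particle at $o$ jumps onto a given particle of sign $\sigma$ at rate $p+\rho s\sigma/N$. The opposite jump has rate $q-(1-\rho)s\sigma/N$. For $s=0$, jumps within the dimer have rate $\alpha$ per ordered pair.

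For $s=0$ the number $k$ is a birth and death process, with generator
$$(Bf)_k=k(N-k)\big[p(f_{k+1}-f_k)+q(f_{k-1}-f_k)\big].$$
Its absorption probabilities are
$$\phi_k=\sum_{i<k}q^ip^{N-1-i}\Big/\sum_{i<N}q^ip^{N-1-i}.$$
Below, $B$ acts on vectors vanishing at $0$ and $N$.

The derivative in $s$ of the generator of the system, applied to $\phi$, is $\bar\sigma\psi_k$, where
$$\psi_k=\frac{k(N-k)}N\big[\rho(\phi_{k+1}-\phi_k)+(1-\rho)(\phi_k-\phi_{k-1})\big].$$
For $s=0$, each type of selection jump preserves the expectation of $\bar\sigma$ as long as the dimer remains occupied. The sign changes give $\bar\sigma$ the drift $-\theta\bar\sigma$. Differentiating the harmonic equation of $\Phi_s$ thus gives (6), with
$$z=(\theta-B)^{-1}\psi .$$

Now consider the dimer alone. For $s=0$, the correlation $Q=\mathbb E[\sigma^1\sigma^2]$ satisfies $-2\theta Q+2\alpha(1-Q)=0$, so $Q=\alpha/(\theta+\alpha)$. By (2),
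$$\theta\,\mathbb E[\sigma^1]=s\,\mathbb E[1-\bar\sigma^2]=s\,\tfrac{N-1}N(1-Q)+O(s^2).$$
By (7),
$$D_{N,\rho}=\frac{z_1}{\phi_1}-\frac{R_{N,\rho}(u,\theta)}{\theta+\alpha},\qquad R_{N,\rho}=\frac{N-1}N-\frac{\alpha z_{N-1}}{1-\phi_{N-1}} .\tag{9}$$

As a check, take $(N,\rho)=(2,0)$. Then $\alpha=q$ and $z_1=\phi_1/(2(\theta+p+q))$. Hence
$$\frac{z_1}{\phi_1}=\frac{R_{2,0}}{\theta+\alpha}=\frac1{2(\theta+p+q)},\tag{10}$$
and $D_{2,0}=0$. For every other index the pole at $\theta=-\alpha$ is really present.

**Lemma 3.1.** *Let $0<v<c$ and $(N,\rho)\ne(2,0)$. The rational function $u\mapsto R_{N,\rho}(u,-\alpha)$ is not identically zero.*

*Proof.* For $u=0$, the matrix $-B$ has the positive eigenvector $k(N-k)$, with eigenvalue $2\alpha$. By the Perron–Frobenius theorem all its eigenvalues have real part at least $2\alpha$. So the function is well defined near $u=0$.

Suppose $\rho<1$, and evaluate it at $u=w/(1-\rho)$. There $p=0$ and $q=\alpha/(1-\rho)$. Hence $\phi_k=0$ for $k<N$, and the only possibly nonzero entry of $\psi$ is $\psi_{N-1}=\rho(N-1)/N$. The matrix $-\alpha-B$ is triangular, with diagonal entries
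$$k(N-k)q-\alpha\ \ge\ \alpha\,\frac{N-2+\rho}{1-\rho}\ >\ 0 .$$
We obtain $z_{N-1}=\psi_{N-1}/((N-1)q-\alpha)$, and therefore
$$R_{N,\rho}=\frac{N-1}N\Big(1-\frac{\rho(1-\rho)}{N-2+\rho}\Big).$$
This equals $\rho/2>0$ for $N=2$, and it is positive for $N\ge3$.

If $\rho=1$, let $u\to\infty$. Then $p=\alpha$ and $q\to\infty$. The vector $\psi$ stays bounded, while $\phi_{N-1}$ and $(-\alpha-B)^{-1}$ tend to $0$. So $R_{N,1}\to(N-1)/N$. □

*Proof of Proposition 2.2 in class* (R). Let $\nu_2,\dots,\nu_n$ be finite signed measures on $[0,1]$ such that
$$\sum_{N=2}^n\int D_{N,\rho}(v,u,\theta)\,\nu_N(d\rho)=0\tag{11}$$
whenever $v,v+u\in I$ and $\theta>0$. By (5) and the Hahn–Banach theorem, it suffices to show that $\nu_N=0$ for $N\ge3$ and that $\nu_2$ is carried by $\{0\}$.

The integrands are rational functions. Their denominators do not vanish for $v,v+u\in(0,c)$, $\theta>0$ and $\rho\in[0,1]$. The left side of (11) is therefore real analytic in $(v,u,\theta)$ on this larger domain, and (11) holds throughout it.

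Let $N$ be the largest integer with $\nu_N\ne0$. Choose $v>c/2$ close to $c/2$, and a number $\alpha^*$, such that
$$\frac vN<\alpha^*<\frac{c-v}{N-1}.$$
For $N$ particles, the map $\rho\mapsto\alpha$ is a bijection from $[0,1]$ onto $A=[(c-v)/N,\,v/N]$. For fewer particles, $\alpha>\alpha^*$. For at most $N$ particles, $2\alpha>\alpha^*$. By the first lines of the proof of Lemma 3.1, all eigenvalues of the matrices $-B$ involved then have real part larger than $\alpha^*$, provided that $|u|$ is small. This holds uniformly in $\rho$.

Fix such a $u$. On the half plane $\{\operatorname{Re}\theta>-\alpha^*\}$, the only possible singularity of the integrands in (11) is the pole $\theta=-\alpha$ of $D_{N,\rho}$. By analytic continuation, (11) holds on this half plane with the segment $-A$ removed. Multiply by $\theta^l$ and integrate along a contour surrounding $-A$. We get
$$\int\alpha^l\,R_{N,\rho}(u,-\alpha)\,\nu_N(d\rho)=0\qquad\text{for all integers }l\ge0 .$$
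Polynomials in $\alpha$ are dense in the continuous functions of $\rho$. So $R_{N,\rho}(u,-\alpha)=0$ for $|\nu_N|$-almost every $\rho$.

Apply this to an infinite sequence of small values of $u$. For $|\nu_N|$-almost every $\rho$, the rational function of Lemma 3.1 vanishes identically. Hence $N=2$ and $\nu_2$ is carried by $\{0\}$. □

*Proof of Proposition 2.2 in class* (C). The bridges of class (R) are available. We only need one more direction, which does not vanish at $(2,0)$.

In our bridge, redirect the arrow from the second site $o$ to $-$ so that it points to $+$. The gain becomes $\ln F(-,o)-\ln F(+,o)$. It vanishes for $s=0$, and its derivative there is $-2R_{N,\rho}/(\theta+\alpha)$. By (10) this is nonzero at $(2,0)$. As in (5), all real multiples of this derivative are limits of gains. Together with the functions vanishing on $\{1,(2,0)\}$, they give every continuous function vanishing at $1$. □

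## 4. Prescribed profiles

We now assemble the models. Section 4.1 shows how to divert a chosen family of particle systems to a new site. Section 4.2 applies this three times, the last time to control all large values of $N$.

### 4.1. Grafting a site

**Proposition 4.1.** *Let $\mathcal M'$ be a model on $E'$ in one of the three classes. Let $v'\in[a,b]$, $n\ge2$ and $\delta>0$, and let $I\subset(a,b)$ be a nonempty open interval. Let $t:\mathcal J_n\to[0,1]$ be continuous and vanish on $\mathcal J^*$. There is a model $\mathcal M$ of the same class such that*
$$|\Lambda_{\mathcal M}-(1-t)\Lambda_{\mathcal M'}-tv'|\le\delta\quad\text{on }\mathcal J_n,$$
$$\max(\lambda(\mathcal M'),v')-\delta\ \le\ \lambda(\mathcal M)\ \le\ \max(\lambda(\mathcal M'),v',\sup I)+\delta .$$
*It is obtained by adding sites with potentials in $I\cup\{v'\}$, which communicate with $E'$ through a single site $x^*\in E'$. Transitions between distinct sites of $E'$ are unchanged.*

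*Proof.* We place in a row the block $\mathcal M'$, a bridge, and a single site of potential $v'$. The two outer links are two-way. Their total gain $U^0$ does not depend on the bridge.

Fix a small $\eta>0$. Let $t_\eta$ be $t$ truncated to $[\eta,1-\eta]$, and put $f=\ln(t_\eta/(1-t_\eta))$. Choose a constant $A$ such that $f-U^0-A\ge0$ on $\mathcal J_n$, and set
$$g=\min(1,t/\eta)\,(f-U^0-A).$$
This function is continuous and vanishes on $\mathcal J^*$. The function $A+U^0+g$ equals $f$ where $t\ge\eta$, and is at most $f$ elsewhere. Its image under $x\mapsto e^x/(1+e^x)$ is therefore within $\eta$ of $t$.

By Proposition 2.2, choose a bridge whose gain $U$ is within $\eta$ of $g$. Take $r_i=\tau$ on the first link, $r_i=e^A/\tau$ on the last link, and $r_i=1$ on the others. In Lemma 2.1, the ratio of the weight of the last site to that of $\mathcal M'$ is then $e^{A+U^0+U}$. The weights of the blocks of the bridge tend to $0$ with $\tau$, uniformly on $\mathcal J_n$.

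We choose $\eta$, then $\tau$, then $\varepsilon$ small enough. This gives the first estimate. The second also follows from Lemma 2.1, because the blocks of the bridge have exponents at most $\sup I$. □

### 4.2. Proof of the theorems

*Proof of Theorems 0.1, 0.2 and 0.3.* Necessity was proved in Section 1. For the converse we work in class (D), (C) and (R) respectively.

Let $\ell\in\mathcal C$. In class (R), assume also that $(\ell(1),\ell(2,0),\ell(\infty))\in\mathcal T$. Write $\ell_\infty=\ell(\infty)$. If $\ell_\infty=a$, a constant potential realizes $\ell$, so suppose that $\ell_\infty>a$. Fix $\delta>0$ and put
$$I=(\max(a,\ell_\infty-\delta),\,\ell_\infty).$$
Choose $n_0\ge2$ such that $\ell\ge\ell_\infty-\delta$ outside $\mathcal J_{n_0}$.

There is a model $\mathcal M^0$ of the class whose profile $\Lambda^0$ satisfies
$$|\Lambda^0-\ell|\le\delta\ \text{ on }\mathcal J^*,\qquad\lambda(\mathcal M^0)\le\ell_\infty+\delta .$$
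In classes (D) and (C), take a single site of potential $\ell(1)$. In class (R), take a two-state model given by the definition of $\mathcal T$. We write $\Lambda^i$ for the profile of the model $\mathcal M^i$ obtained at Step $i$.

*Step 1: lowering the profile.* Apply Proposition 4.1 to $\mathcal M^0$ on $\mathcal J_{n_0}$, with
$$v'=a,\qquad t=\frac{(\Lambda^0-\ell-\delta)_+}{\max(\Lambda^0-a,\delta)} .$$
Then $\Lambda^1$ is within $\delta$ of $\min(\Lambda^0,\ell+\delta)$. So $\Lambda^1\le\ell+2\delta$ on $\mathcal J_{n_0}$, and $\Lambda^1\ge\ell-2\delta$ on $\mathcal J^*$.

*Step 2: raising the profile.* Apply the proposition to $\mathcal M^1$ on $\mathcal J_{n_0}$, with
$$v'=\ell_\infty,\qquad t=\frac{(\ell-2\delta-\Lambda^1)_+}{\max(\ell_\infty-\Lambda^1,\delta)} .$$
Then $\Lambda^2$ is within $\delta$ of $\max(\Lambda^1,\ell-2\delta)$. Therefore
$$|\Lambda^2-\ell|\le3\delta\ \text{ on }\mathcal J_{n_0},\qquad\ell_\infty-\delta\le\lambda(\mathcal M^2)\le\ell_\infty+3\delta .$$

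*Step 3: large populations.* Let $h$ be the Perron eigenvector of $\mathcal M^2$. Choose $n_1>n_0$ with $C(h)/n_1\le\delta$. Apply the proposition to $\mathcal M^2$ on $\mathcal J_{n_1}$, with $v'=\ell_\infty$ and $t=\mathbf 1_{\{N>n_0\}}$. We obtain
$$|\Lambda^3-\ell|\le4\delta\ \text{ on }\mathcal J_{n_1},\qquad\ell_\infty-\delta\le\lambda(\mathcal M^3)\le\ell_\infty+4\delta .$$

It remains to see that this last graft has not spoiled the sizes $N>n_1$. Extend $h$ to a function $g$ by giving it the constant value $h(x^*)$ on the new sites. The new transitions do not change the value of $g$. Hence $C(g)=C(h)$, and the eigenvalue equation of $\mathcal M^2$ still holds on the old sites. On the new sites $g$ is harmonic and $V\ge\ell_\infty-\delta$.

Lemma 1.1 thus applies with $l=\ell_\infty-\delta$. For $N>n_1$ it gives
$$\ell_\infty-2\delta\le\Lambda^3\le\ell_\infty+4\delta .$$
Altogether $|\Lambda^3-\ell|\le5\delta$ on $\mathcal J$. □

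*Proof of Corollary 0.4.* Constant potentials show that $(b,b,b)$ and $(a,a,b)$ belong to $\mathcal T$.

For (i), approximate the function equal to $a$ for $N\in S$ and to $b$ elsewhere.

For (ii), the inequality $\Lambda_{\mathcal M}(1)\le\Lambda_{\mathcal M}(2,0)$ is Proposition 1.2, which also shows that the reverse inequality fails. If $j'\notin\mathcal J^*$, choose $\ell\in\mathcal C$ equal to $a$ at $j'$ and to $b$ on $\mathcal J^*\cup\{j,\infty\}$. If $j'\in\mathcal J^*$ and $j\notin\mathcal J^*$, choose $\ell$ equal to $a$ on $\mathcal J^*$ and to $b$ at $j$ and $\infty$. In both cases Theorem 0.3 provides a counterexample. □

**Remarks 4.2.** On a fixed state space, the profile depends continuously on $P$ or $L$ for the supremum norm. This is clear on each $\mathcal J_n$, and Lemma 1.1 controls the remaining indices. Two consequences follow.

a) The strong mixing condition $(\mathcal P_1)$ of [9] does not restrict the closure of the profiles. In continuous time it holds for every finite irreducible chain. In discrete time we may replace $P$ by $(1-\varepsilon)P+\varepsilon\mu$, which preserves reversibility.

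b) Theorem 0.3 remains true for the Schrödinger operators $\kappa\Delta_G+V$, where $\kappa>0$ and $\Delta_G$ is the Laplacian of a finite connected simple graph. Indeed, we may assume that the birth and death rates are $\kappa d_{xy}$, with integers $d_{xy}$. Replace each site $x$ by a large clique, of size proportional to $\mu(x)$. Join adjacent cliques by a bipartite graph with degrees $d_{xy}$ and $d_{yx}$. The motion and the particle systems project onto the original ones, so the profile is unchanged.

**Question 4.3.** Our constructions vary the motion as well as the potential. We do not know which profiles can be approached when the motion is the simple random walk on a path, with a fixed jump rate, and only the length of the path and the potential may vary.
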